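# How Long Does a Sample Live? A Packet-Rate Theorem for Nonlinear Plants with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many status updates does a nonlinear plant need? We study this question as the Gaussian process noise $\sigma$ tends to zero. The plant is $C^\infty$, is controllable inside its safe set, and must keep a fixed safety margin. Packets cross an acknowledged erasure channel with success probability $p$. Let $\Lambda$ be the infimum, over safe periodic orbits, of the positive part of the top Lyapunov exponent. If the controller must track the state, then on long missions of length $\sigma^{-o(1)}$ the minimum packet rate over all causal schemes is, to first order, $\Lambda/(p\ln(1/\sigma))$. The same formula holds when only safety is required, provided that no open-loop input can keep a connected set of states safe while stirring it chaotically. That proviso cannot simply be dropped. In both settings we also determine the trade-off between packets and reward and, separately, between packets and mission length. A just-in-time timer approaches each limit. No hyperbolicity is assumed. For an acceleration-driven cart-pole with pole length $l$, the limit is $\sqrt{g/l}\,/(p\ln(1/\sigma))$ packets per second.

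## I. Introduction

Between two packets, a remote controller acts on a prediction. If the plant is unstable, the prediction eventually fails and another packet must be paid for. On a battery-powered link, much of that price is incurred per packet, whatever the payload. The basic design question is therefore how few packets allow the plant to do its job. This is a question at Weaver's Level C, the level of effectiveness [2].

Ahmed, Ghosh, Wang and Shroff [1] approach it by attaching an *expiration time* to each sample. They derive expiration times for linear plants, estimate them by rollouts for CartPole, and schedule the resulting coupons over a lossy channel. They propose identifying expiration times for more complex systems as a next step.

In a nonlinear loop, lifetimes cannot be treated as given. The controller decides where the plant goes, and this determines how quickly uncertainty grows. The sensor can convey information by staying silent. The task may not even require the controller to know the state. A fundamental limit must allow for all three effects.

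When the resource is *bits*, such limits are well developed. The data-rate theorem for linear plants [3] has nonlinear counterparts in feedback entropy and invariance entropy [4], [5]. These have Lyapunov-type formulas under hyperbolicity assumptions [6], [7]. Instability also limits the tolerable channel unreliability [8]–[10].

When the resource is *packets*, there are optimality results for linear plants [1], [11], and the information carried by packet timing has been quantified [12]. For chaotic systems, the rule that a forecast lasts about $\ln(1/\sigma)/\lambda$ steps is classical [13]. That rule concerns a given trajectory and does not bound what a sensor and a controller can achieve together. We know of no earlier matching converse for general smooth plants. Table I summarizes the comparison.

**Table I. Communication limits and the quantities that govern them.**

| Resource | Setting | Governing quantity |
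|---|---|---|
| Bits | Linear [3] | Sum of unstable exponents |
| Bits | Hyperbolic control sets [6] | Least growth rate of unstable volume |
| Packets | Linear, covariance cap [1] | Mean expiration time |
| **Packets (here)** | Smooth, controllable, small noise; tracking or no stirring | Least top exponent, divided by $p\ln(1/\sigma)$ |

We proceed in two phases. Section II bounds how long a sample can remain useful. Sections III and IV turn this bound into limits for an unreliable channel. Section V gives case studies.

### Main Contributions

**C1.** For every $C^\infty$ plant with small noise, and on horizons of order $\ln(1/\sigma)$, we show that an accurate prediction is unlikely to outlive an expiration time computed from Jacobians. If the plant has zero *stirring entropy*, the same holds for safety alone (Theorem 1).

**C2.** For controllable plants, with tracking or with zero stirring entropy, we determine the first-order trade-off between packet rate and reward. This holds for missions of length $\sigma^{-o(1)}$, and for polynomial lengths if the channel is reliable (Theorem 2).

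**C3.** For the same plants, without a reward requirement, we determine the rate needed to survive $\sigma^{-a}$ slots, and the value of $a$ beyond which no rate suffices (Theorem 3).

**C4.** We show that the safety-only formulas hold for all controllable scalar and state-affine plants. We evaluate them for a cart-pole, and we give a plant with stirring for which they fail.

Two ingredients are borrowed. Steering to a periodic orbit with small exponents comes from the theory of invariance entropy [4], [5]. Lemma 1 is Yomdin's reparametrization argument [14]. The main new step is a fractional-moment estimate, Lemma 2, which shows that only chaos on *connected* safe sets can prolong a sample's life.

## II. Characterizing Expiration in Nonlinear Plants

*a) Plant model.* Consider

$$x_{n+1}=f(x_n,u_n)+\sigma w_n,\tag{1}$$

where $x_n\in\mathbb R^d$, $u_n\in\mathbb R^{d_u}$, $f$ is $C^\infty$, and the $w_n$ are i.i.d. $\mathcal N(0,I)$. The safe state–input pairs form an open set $\Omega$, whose projection on the states is $X$. Throughout,

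$$L=\ln(1/\sigma).$$

*b) Plans.* While no packet arrives, the controller follows a *plan*: a fixed sequence of inputs $u_t$ and estimates $\hat x_t$. Along the resulting noisy trajectory, put

$$A_t=D_xf(x_t,u_t),\qquad \Phi_{i,j}=A_{j-1}\cdots A_i,\qquad \Phi_{i,i}=I.$$

**Definition 1 (Expiration time).** For a slack $\eta>0$, a sample taken at slot $0$ expires at

$$T_\eta=\min\Big\{j\ge1:\ \max_{1\le i\le j}\|\Phi_{i,j}\|>\sigma^{-1-\eta}\Big\}.$$

The linearized prediction covariance is $\sigma^2\sum_{i=1}^j\Phi_{i,j}\Phi_{i,j}^\top$. Definition 1 is thus a logarithmic-scale version of the covariance rule in [1].

*c) Stirring.* A controller that has lost track of the state might still keep it safe. The next definition measures the extent to which this can happen. A *$\delta$-tube* of length $n$ is the set of sequences that stay within distance $\delta$ of a given sequence $(z_0,\dots,z_n)$.

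**Definition 2 (Stirring entropy).** Let $Q\subset\Omega$ be compact. Consider an input sequence and a *connected* set of initial states whose noiseless trajectories all satisfy $(x_t,u_t)\in Q$ for $0\le t\le n$. Let $D_n(Q,\delta)$ be the least number of $\delta$-tubes that always suffices to cover such a family of trajectories. Set

$$h=\sup_{Q}\ \sup_{\delta>0}\ \limsup_{n\to\infty}\frac1n\ln D_n(Q,\delta).$$

The condition $h=0$ permits both instability and ordinary chaos. For example, a scalar map with two expanding branches over disjoint safe intervals has $h=0$, although its safe trajectories may have positive topological entropy.

**Theorem 1 (Samples expire).** *Fix a compact $Q\subset\Omega$, $B\ge1$ and $\eta\in(0,1)$. There are $\varepsilon_0,\nu\in(0,1]$ such that the following hold for all small $\sigma$, uniformly over initial states and plans.*

*(i) Suppose $h<\infty$. With probability at least $1-\sigma^\nu$, every $j\le BL$ for which $(x_t,u_t)\in Q$ for all $t\le j$ satisfies*

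$$\|\Phi_{i,j}\|\le\sigma^{-1-\eta}e^{h(j-i)}\qquad(0\le i\le j).\tag{2}$$

*(ii) For any plant, the same statement holds with $h$ replaced by $0$ if we also require $|x_t-\hat x_t|\le\varepsilon_0$ for all $t\le j$.*

*Proof.* See Appendix A. ∎

**Remark 1 (Interpretation).** Within the horizon $BL$, an accurate plan is unlikely to last through slot $T_\eta$. If $h=0$, the same is true of a plan that is merely safe. A first-order Taylor expansion does not prove this. Its remainders are amplified by factors as large as $1/\sigma$, and in part (i) the prediction error need not be small at all.

## III. Missions over an Unreliable Channel

*a) Schemes.* The initial state $x_0\in X$ is fixed and known. In slot $n$, the sensor observes $x_n$ and may transmit a message of any size. The channel states $Z_n$ are i.i.d. Bernoulli$(p)$ with $p\in(0,1]$. They are independent of the noise and are not known in advance. A transmission is delivered and acknowledged in the same slot if $Z_n=1$. The controller cannot distinguish an erasure from silence.

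The controller then chooses $u_n$ and $\hat x_n$ from the messages delivered so far and their arrival times. Both parties may use arbitrary causal rules and shared or private randomness. We write

$$\kappa=-\ln(1-p),$$

with $\kappa=\infty$ when $p=1$.

*b) Reward and objective.* Let $r(x,u)$ be a continuous reward. A mission lasts $N=N(\sigma)$ slots, where

$$N/L\to\infty,\qquad (\ln N)/L\to a\in[0,\infty).$$

**Definition 3 (Achievability).** A pair $(\rho,R)$ is *achievable* if there are a compact $Q\subset\Omega$ and a scheme for each $\sigma$ such that, with probability tending to one as $\sigma\to0$:

1. $(x_n,u_n)\in Q$ for all $n<N$;
2. the average reward is at least $\rho$;
3. there are at most $RN/L$ transmissions.

The pair is achievable *with tracking* if, in addition, $\max_{n<N}|x_n-\hat x_n|\to0$ in probability.

The set $Q$ expresses a safety margin that does not shrink with $\sigma$. Let $R_C(\rho)$ be the infimum of those $R$ for which $(\rho',R)$ is achievable for some $\rho'>\rho$. Define $R_{\rm tr}(\rho)$ in the same way with tracking. The rate $R_C$ is the Level-C quantity, since it judges only the plant's behavior. Clearly $R_C\le R_{\rm tr}$.

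*c) Controllability.* A noiseless trajectory is *admissible* if all its state–input pairs lie in $\Omega$.

**Assumption 1 (Reachability).** For all $y,y'\in X$, an admissible trajectory of positive length leads from $y$ to $y'$.

**Assumption 2 (Controllable linearization).** For each compact $Q\subset\Omega$ there is an $m$ such that, along every $m$-step noiseless trajectory in $Q$, the derivative of $x_m$ with respect to $(u_0,\dots,u_{m-1})$ has rank $d$.

*d) Orbits.* An *orbit* $\gamma$ is a periodic admissible trajectory, and $r(\gamma)$ is its average reward. If it has period $n$ and Jacobians $\bar A_t$, put

$$\lambda(\gamma)=\max\Big\{0,\ \frac1n\ln\operatorname{sr}(\bar A_{n-1}\cdots\bar A_0)\Big\},$$

where $\operatorname{sr}$ is the spectral radius. For $\rho<\sup_\gamma r(\gamma)$, define

$$\Lambda(\rho)=\inf\{\lambda(\gamma):r(\gamma)>\rho\},\qquad \Lambda=\Lambda(-\infty).$$

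These quantities involve neither the noise nor the channel.

## IV. Optimal Scheduling and Control

We first price reward in packets, and then price mission length.

**Theorem 2 (Packet-rate theorem).** *Let Assumptions 1 and 2 hold, and suppose that $a=0$ or $p=1$. For every $\rho<\sup_\gamma r(\gamma)$,*

$$R_{\rm tr}(\rho)=\frac{\Lambda(\rho)}p,\qquad \frac{(\Lambda(\rho)-h)^+}{p}\le R_C(\rho)\le\frac{\Lambda(\rho)}p.$$

*In particular, $R_C(\rho)=\Lambda(\rho)/p$ when $h=0$.*

*Proof.* See Appendix C. ∎

On a long mission, some runs of erasures are long. The sensor must then start transmitting well before the sample expires. Define

$$\Psi(\lambda)=\begin{cases}\dfrac{\lambda}{p\,(1-a\lambda/\kappa)},&a\lambda<\kappa,\\[2mm] \infty,&a\lambda\ge\kappa.\end{cases}$$

**Theorem 3 (Rate and reliability).** *Let Assumptions 1 and 2 hold, and impose no reward requirement. For all $a\ge0$ and $p\in(0,1]$,*

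$$R_{\rm tr}(-\infty)=\Psi(\Lambda),\qquad \Psi\big((\Lambda-h)^+\big)\le R_C(-\infty)\le\Psi(\Lambda).$$

*If $a\Lambda>\kappa$, safety with tracking is unachievable even with a transmission in every slot. The same holds for safety alone if $a(\Lambda-h)^+>\kappa$.*

*Proof.* See Appendix D. ∎

One scheme approaches all the finite upper bounds.

> **Algorithm 1: Just-in-time control along an orbit**
>
> Choose an orbit $\gamma=(\bar x_n,\bar u_n)$, a number $\chi>\lambda(\gamma)$, and $\xi\in(0,1)$ with $a\chi<(1-\xi)\kappa$. Set the lifetime $T=\lfloor(1-\xi)L/\chi\rfloor$ and the retry reserve $k=\lceil(\ln N)/\kappa\rceil$.
>
> **Sensor.** Stay silent until $T-k$ slots have passed since the last delivery, or since slot $0$. Then send the current state in every slot until it is acknowledged.
>
> **Controller.** Follow an admissible trajectory from $x_0$ to $\gamma$, and then apply $\bar u_n$. When a sample $x_s$ arrives, apply $m$ inputs that take the noiseless model from $x_s$ to $\bar x_{s+m}$ (Lemma 3), and resume $\bar u_n$. Use the model's state as $\hat x_n$.

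**Remark 2 (Relation to expiring coupons).** This sensor uses a threshold rule for coupons of constant lifetime, the form studied in [1]. Whenever the bounds above match, coding, event triggering and signaling by silence therefore give no first-order improvement over such a rule. The remaining design choice is the orbit.

**Remark 3 (Imperfect samples).** An error of size $O(\sigma L)$ in each delivered sample leaves the analysis of Algorithm 1 unchanged. Packets of $O(dL)$ bits thus suffice, and Gaussian measurement noise of order $\sigma$ does not change the results.

## V. Case Studies

### A. Scalar and state-affine plants

**Proposition 1.** *Under Assumptions 1 and 2, $R_C=R_{\rm tr}$ in Theorems 2 and 3 whenever $d=1$ or $f(x,u)=A(u)x+b(u)$.*

*Proof.* See Appendix E. ∎

For a linear plant, $\Lambda(\rho)=\max\{0,\ln\operatorname{sr}(A)\}$, and the choice of orbit is irrelevant. For a nonlinear plant it can be decisive. Take $f(x,u)=x^2+u$ on $\Omega=\mathbb R^2$, with reward $-(x-1)^2$. The equilibrium $x=1$ has exponent $\ln2$. An orbit that visits $x=0$ once every $n$ slots, and otherwise stays at $1$, has exponent $0$ and reward $-1/n$. An arbitrarily small loss of reward therefore removes the whole first-order packet cost.

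### B. The cart-pole

Let the input be the cart's acceleration, held constant over slots of duration $\Delta$:

$$\ddot y=u,\qquad l\ddot\theta=g\sin\theta-u\cos\theta.$$

Let $f$ be the one-slot flow on $(y,\dot y,\theta,\dot\theta)$. Require $|y|<y_{\max}$, $|u|<u_{\max}$ and $|\theta|<\theta_{\max}\le\pi/2$ throughout each slot, where all three limits are positive. Let $\Omega$ consist of the state–input pairs that lie on a noiseless loop through the upright rest state obeying these limits.

**Proposition 2.** *The set $\Omega$ is open, Assumptions 1 and 2 hold, $h=0$, and $\Lambda=\Delta\sqrt{g/l}$.*

*Proof.* See Appendix E. ∎

For $a=0$, keeping this cart-pole safe thus takes, to first order,

$$\frac{\sqrt{g/l}}{p\,\ln(1/\sigma)}\quad\text{packets per second}.$$

A stronger motor or a longer track does not improve the constant.

### C. A plant that can be stirred safely

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Omega=\{0.9<|z|<1.1,\ |u|<0.1\}$ and $f(z,u)=z^2/|z|^2+u$, modified smoothly near $z=0$.

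Assumption 2 holds with $m=1$. Assumption 1 holds because the arc of reachable angles at least doubles at each step until it fills the circle. The angle evolves by $\vartheta\mapsto\arg(e^{2i\vartheta}+u)$, whose derivative is at least $2/1.1$. Hence $\Lambda\ge\ln(20/11)$ and $R_{\rm tr}(-\infty)>0$.

However, the input $u\equiv0$ keeps the state near the unit circle with no packets, so $R_C(-\infty)=0$. Here ignoring the estimation error saves every packet. Theorems 2 and 3 show that a first-order saving of this kind requires $h>0$.

## VI. Conclusion

For smooth controllable plants with small noise, we determined the first-order number of packets needed for safe control with tracking, and for safe control alone when the stirring entropy is zero. The controller should steer to an orbit on which samples age slowly, and the sensor should renew them just in time. Two questions remain open. When $h>0$, we have only bounded the Level-C rate. When $a>0$ and $p<1$, we have not determined the rate under a reward requirement.

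## Appendix A: Proof of Theorem 1

The proof has three steps. We bound the stretching of an arc inside one tube, extend the bound to all safe trajectories, and apply it to the arc traced by one noise coordinate.

Choose $\delta\in(0,1)$ so that the closed $2\delta$-neighborhood $Q'$ of $Q$ lies in $\Omega$. The theorem concerns only trajectories in $Q$. We may therefore multiply $f$ by a compactly supported smooth function equal to one near $Q'$. All derivatives of $f$ are then bounded. Let $K\ge2$ bound $\|D_xf\|$. For inputs $u_t$ and vectors $b_t$, write

$$F_t=f(\cdot,u_t)+b_t,\qquad F^n=F_{n-1}\circ\cdots\circ F_0.$$

Given an integer $\ell\ge2$ and $\varepsilon_0\le1$, call a smooth arc $\psi$ on a compact interval $J$ *tame* if

$$|J|^j\,|\psi^{(j)}|\le\varepsilon_0\quad\text{on }J,\qquad 1\le j\le\ell.$$

Restrictions of tame arcs are tame. A finite cover by intervals on which an arc is tame can thus be made non-overlapping without increasing its size. For $\alpha\in(0,1)$, tameness and concavity give, respectively,

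$$\int_J|\psi'|^\alpha\le|J|^{1-\alpha},\qquad \sum_{i=1}^k|J_i|^{1-\alpha}\le k^\alpha\Big(\sum_{i=1}^k|J_i|\Big)^{1-\alpha}.\tag{3}$$

**Step 1: One tube.**

**Lemma 1 (after Yomdin [14]).** *For each $\eta_1>0$ there are $\ell$, $\varepsilon_0$ and $C$ with the following property. For all $(u_t,b_t)$, every tame $\psi$ and every $\varepsilon_0$-tube of length $n$, the set of $\theta$ for which $(F^t\psi(\theta))_{t\le n}$ lies in the tube is covered by at most $Ce^{\eta_1n}$ intervals on which $F^n\psi$ is tame.*

*Proof.* First take $\varepsilon_0=1$ and $J=[0,1]$. Let $G$ be a map whose derivatives of orders $1,\dots,\ell$ are bounded by $H\ge1$, and let $z\in\mathbb R^d$. We claim that $\{|G\psi-z|\le1\}$ is covered by at most $cH^{1/\ell}$ intervals on which $G\psi$ is tame. The constants $c,c_1,c_2$ below depend only on $\ell$ and $d$.

The chain rule gives $|(G\psi)^{(\ell)}|\le c_1H$. Cut $J$ into $\lceil(c_1H)^{1/\ell}\rceil$ equal pieces and rescale each to $[0,1]$. On each piece the $\ell$-th derivative is now at most one. Hence $G\psi-z$ is a polynomial $P$ of degree less than $\ell$, plus a remainder whose derivatives of orders $0,\dots,\ell$ are at most one.

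The set to be covered lies in $\{|P|^2\le4\}$, which has at most $2\ell$ components. Rescale a nondegenerate component to $[0,1]$. Since $|P|\le2$ there, equivalence of norms on polynomials bounds all derivatives of $P$ by $c_2$. Cutting into $\lceil c_2+1\rceil$ equal parts gives tame pieces and proves the claim.

Now choose $\ell$ with $(\ln K)/\ell\le\eta_1/2$, and then $q_0$ with $(\ln c)/q_0\le\eta_1/2$. For a composition $F$ of at most $q_0$ of the maps $F_t$, put $G(y)=F(\varepsilon_0y)/\varepsilon_0$. Then $D^jG=\varepsilon_0^{j-1}D^jF$, so for small $\varepsilon_0$ we may take $H=K^{q_0}$. Applying the claim to successive blocks gives at most $(cK^{q_0/\ell})^{\lceil n/q_0\rceil}\le Ce^{\eta_1n}$ intervals. ∎

**Step 2: All safe trajectories.**

**Lemma 2 (Fractional moment).** *Let $h<\infty$, and take $\ell,\varepsilon_0$ from Lemma 1. There are $\alpha\in(0,1)$, $b_*>0$ and $C'$ such that, whenever all $|b_t|\le b_*$ and $\psi$ is tame on $J$,*

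$$\int_{S_n}|(F^n\psi)'|^\alpha\,d\theta\le C'|J|^{1-\alpha}e^{\alpha(h+3\eta_1)n},\tag{4}$$

*where $S_n=\{\theta\in J:(F^t\psi(\theta),u_t)\in Q\text{ for }0\le t\le n\}$.*

*For any plant, (4) also holds with $h$ replaced by $0$ if $S_n$ is replaced by the set of $\theta$ whose trajectory lies in a given $\varepsilon_0$-tube.*

*Proof.* The last statement follows from Lemma 1 and (3), for any $\alpha$.

For the first statement, choose $q$ so large that $D_q(Q',\varepsilon_0/2)\le e^{(h+\eta_1)q}$ and $C\le e^{\eta_1q}$. Set

$$\zeta=\delta K^{-q},\qquad \alpha=\min\{\zeta,\tfrac12\},\qquad b_*=\frac{\min\{\delta,\varepsilon_0/2\}}{qK^q}.$$

Suppose the closed set $S_q$ is nonempty. From its convex hull, remove all gaps of $S_q$ longer than $2\zeta|J|$. This leaves intervals $I_1,\dots,I_k$ of total length at most $(1-2\zeta(k-1))|J|$. By (3),

$$\sum_i|I_i|^{1-\alpha}\le k^\alpha\big(1-2\zeta(k-1)\big)^{1-\alpha}|J|^{1-\alpha}\le e^{(k-1)(\alpha-\zeta)}|J|^{1-\alpha}\le|J|^{1-\alpha}.\tag{5}$$

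Thus the length lost in the gaps compensates for the number of pieces.

Every point of $I_i$ is within $\zeta|J|$ of $S_q$. Since $|(F^t\psi)'|\le K^q/|J|$ for $t\le q$, its trajectory stays within $\delta$ of $Q$ for $q$ steps. Removing the $b_t$ moves this trajectory by at most $\min\{\delta,\varepsilon_0/2\}$.

The noiseless trajectories from the connected set $\psi(I_i)$ therefore stay in $Q'$. By Definition 2, at most $e^{(h+\eta_1)q}$ tubes of radius $\varepsilon_0/2$ cover them. The same tubes with radius $\varepsilon_0$ cover the perturbed trajectories.

By Lemma 1, $I_i$ splits into at most $e^{(h+3\eta_1)q}$ non-overlapping intervals on which $F^q\psi$ is tame. Combining (3) and (5), we obtain a cover of $S_q$ by such intervals $J'$ with

$$\sum_{J'}|J'|^{1-\alpha}\le e^{\alpha(h+3\eta_1)q}|J|^{1-\alpha}.$$

Repeat the construction on each $J'$, for $\lfloor n/q\rfloor$ blocks in total, discarding degenerate intervals. Then apply the first inequality in (3). The remaining steps contribute a factor of at most $K^{\alpha q}$. ∎

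**Step 3: Varying one noise coordinate.**

Take $\eta_1=\eta/(12B)$. The probability that some coordinate of some $w_t$ with $t\le BL$ exceeds $L$ in absolute value is $O(Le^{-L^2/2})$. This is smaller than every power of $\sigma$, and we discard this event.

Fix $1\le i\le j\le BL$ and a coordinate vector $v$. Condition on all noise coordinates except $\theta=\langle w_{i-1},v\rangle\in[-L,L]$. Then $x_i=y+\sigma\theta v$ for a fixed $y$, and this arc is tame for small $\sigma$. The later noise terms $b_t=\sigma w_t$ satisfy $|b_t|\le b_*$, and

$$\frac{dx_j}{d\theta}=\sigma\Phi_{i,j}v.$$

The density of $\theta$ is less than one. By (4) and Markov's inequality, the probability that the trajectory stays in $Q$ through slot $j$ while $|\Phi_{i,j}v|>\sigma^{-1-\eta/2}e^{h(j-i)}$ is at most

$$2C'L\,e^{3\alpha\eta_1BL}\sigma^{\alpha\eta/2}=2C'L\,\sigma^{\alpha\eta/4}.$$

Take a union bound over the $O(L^2)$ choices of $(i,j,v)$, and put $\nu=\alpha\eta/5$. Passing from columns to the operator norm costs a factor $\sqrt d$. Allowing $i=0$ costs a factor $K$. Both are absorbed by $\sigma^{-\eta/2}$, which proves (i).

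Part (ii) follows in the same way from the last statement of Lemma 2, using the tube centered at $(\hat x_t)$. ∎

## Appendix B: From Noisy Trajectories to Orbits

Assumptions 1 and 2 are in force in Appendices B–D.

**Lemma 3 (Steering).** *For each compact $Q\subset\Omega$ there are $m$, $C$, $\delta_0>0$ and a compact $\hat Q\subset\Omega$ such that:*

*(a) If an $m$-step noiseless trajectory in $Q$ leads from $x$ to $x'$, and $\delta=|y-x|+|y'-x'|\le\delta_0$, then an $m$-step trajectory in $\hat Q$ leads from $y$ to $y'$. Its states and inputs are within $C\delta$ of the original ones.*

*(b) Any two states in the projection of $Q$ are joined by a trajectory in $\hat Q$ of positive length at most $C$.*

*Proof.* The $m$-step trajectories in $Q$ form a compact set. On this set, the derivative of the endpoint with respect to the inputs is surjective by Assumption 2. The implicit function theorem gives (a), with uniform constants.

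For (b), join a given pair of states by Assumption 1. Append a loop at the endpoint, repeated often enough for (a) to apply to it. Continuity and (a) then join all nearby pairs by nearby trajectories of the same length. Finitely many such neighborhoods cover all pairs. ∎

The next lemma replaces a noisy trajectory by an orbit. The delicate point is that the Jacobians change by about $\sigma$, while their products may slightly exceed $1/\sigma$.

**Lemma 4 (Closing).** *Fix a compact $Q\subset\Omega$. There are constants $C,C_1$, depending only on the plant and $Q$, such that the following hold for fixed $B\ge1$ and $\eta\in(0,1)$ and all small $\sigma$. Let $(x_t,u_t)\in Q$, $0\le t<n$, obey (1) with $|w_t|_\infty\le L$.*

*(a) There is an orbit $\gamma$, in a fixed compact subset of $\Omega$, whose period is within $C$ of $n$. For some $n'\in[n-C,n)$, it stays within $C\sigma L$ of $(x_t,u_t)$ for all $t<n'$.*

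*(b) Suppose $s\le s'\le n'$, $s'-s\le BL$, and (2) holds for all $s\le i\le j\le s'$, with some finite constant $h\ge0$. Then the corresponding Jacobian product along $\gamma$ satisfies*

$$\|\bar\Phi_{s,s'}\|\le\sigma^{-1-C_1B\eta}e^{h(s'-s)}.$$

*Proof.* Apply Lemma 3 to a compact neighborhood of $Q$, and put $n'=m\lfloor(n-1)/m\rfloor$. The noiseless trajectory from $x_{im}$ with the given inputs misses $x_{(i+1)m}$ by $O(\sigma L)$. Correct it by Lemma 3(a). Concatenate these pieces and return from $x_{n'}$ to $x_0$ by Lemma 3(b). This proves (a).

For (b), shift time so that $s=0$. We have $\|\bar A_t-A_t\|\le\mu$ with $\mu=O(\sigma L)$. Telescoping gives

$$\bar\Phi_{0,j}=\Phi_{0,j}+\sum_{t<j}\Phi_{t+1,j}(\bar A_t-A_t)\bar\Phi_{0,t}.$$

Let $K\ge2$ bound $\|D_xf\|$ on $Q$. Put

$$W=\sigma^{-1-\eta},\qquad \tau=\Big\lfloor\frac{L}{2\ln K}\Big\rfloor,\qquad G(j)=\max_{0\le t\le j}e^{-ht}\|\bar\Phi_{0,t}\|,$$

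with $G(j)=0$ for $j<0$. For terms with $t>j-\tau$, use $\|\Phi_{t+1,j}\|\le K^\tau\le\sigma^{-1/2}$. For the other terms, use (2). This yields

$$G(j)\le W+BL\mu\sigma^{-1/2}G(j)+BL\mu W\,G(j-\tau).$$

For small $\sigma$, it follows that $G(j)\le2W+\sigma^{-2\eta}G(j-\tau)$. The recursion has depth at most $BL/\tau\le3B\ln K$, which does not grow as $\sigma\to0$. Hence $G(s')\le\sigma^{-1-2\eta-6B\eta\ln K}$, and we may take $C_1=2+6\ln K$. ∎

## Appendix C: Proof of Theorem 2

**Step 1: Performance of Algorithm 1.**

This step applies to all $a$ and $p$. With probability tending to one, $|w_n|_\infty\le L$ for all $n<N$. We work on that event.

By Gelfand's formula, there is a multiple $q$ of the period of $\gamma$ such that all $q$-step Jacobian products along $\gamma$ have norm less than $e^{\chi q}$. The corresponding noiseless maps are $e^{\chi q}$-Lipschitz near the orbit. Noise adds $O(\sigma L)$ every $q$ steps. Under the inputs $\bar u_n$, a deviation of size $O(\sigma L)$ therefore grows in $j\le T$ steps to at most

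$$O(\sigma Le^{\chi j})=O(L\sigma^\xi)=o(1).$$

If a packet arrives within $T$ slots of the previous one, Lemma 3(a) applies to it. The steering inputs remain within $o(1)$ of $\bar u_n$. After $m$ steps the deviation is again $O(\sigma L)$, with a constant independent of the past. The initial transfer to $\gamma$ also ends with deviation $O(\sigma L)$.

A given cycle misses its deadline with probability at most $(1-p)^{k+1}\le1/N$, and there are $O(N/L)$ cycles. With probability tending to one, the mission is therefore safe, the estimation error is $o(1)$, and the average reward is $r(\gamma)+o(1)$.

There are at most $N/(T-k)$ deliveries. The outcomes of successive transmissions are i.i.d. Bernoulli$(p)$. By the law of large numbers, the number of transmissions is, with probability tending to one, at most

$$\frac{(1+o(1))N}{p(T-k)}=\frac{1+o(1)}{p\big((1-\xi)/\chi-a/\kappa\big)}\cdot\frac NL.\tag{6}$$

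In Theorem 2 we have $a/\kappa=0$. Letting $\xi\downarrow0$ and $\chi\downarrow\lambda(\gamma)$, and optimizing over $\gamma$, gives $R_{\rm tr}(\rho)\le\Lambda(\rho)/p$.

**Step 2: Most slots are good.**

Let $(\rho',R)$ be achievable with the compact set $Q$, where $\rho'>\rho$. Fix $B$ and $\eta$, and take $\varepsilon_0,\nu$ from Theorem 1. We treat the two converses together.

- For $R_C$, we may assume $h<\infty$. Call a slot *valid* if $(x_n,u_n)\in Q$.
- For $R_{\rm tr}$, validity also requires $|x_n-\hat x_n|\le\varepsilon_0$, and $h$ is to be read as $0$.

The *blackout continuation* from slot $s$ is the trajectory obtained, with the same noise, if nothing is delivered after slot $s$. Extend the controller's rule arbitrarily beyond slot $N-1$. The continuation agrees with the real trajectory up to the slot before the next delivery.

Condition on the history through slot $s$ and on the scheme's randomization. The continuation then follows a fixed plan, and its noise is still i.i.d. Gaussian. This is true whatever meaning the scheme assigns to silence, because we do not condition on silence occurring.

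Call $s$ *good* if $|w_t|_\infty\le L$ for $s\le t\le s+BL$ and the continuation satisfies the conclusion of Theorem 1. Each slot is bad with probability at most $2\sigma^\nu$.

Let $M$ be the number of deliveries. By Markov's inequality and the law of large numbers, the following hold together with probability tending to one:

- all slots are valid, all $|w_n|_\infty\le L$, and the average reward is at least $\rho'$;
- at most $N/L^2$ slots are bad;
- $M\le(pR+\eta)N/L$.

**Step 3: A successful mission yields an orbit.**

Fix one such realization, and apply Lemma 4(a) to the whole mission. The resulting orbit $\gamma$ has period $N+O(1)$ and reward $r(\gamma)\ge\rho'-o(1)>\rho$.

Start a new block at every delivery and at every multiple of $\lfloor BL\rfloor$. There are at most $M+1+N/\lfloor BL\rfloor$ blocks. On each block, the real trajectory is the blackout continuation from its first slot.

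If that slot is good, Lemma 4(b) bounds the logarithm of the norm of the block's Jacobian product along $\gamma$ by

$$h\cdot(\text{block length})+(1+C_1B\eta)L+O(1).$$

The $O(1)$ accounts for the last Jacobian of the block. A block whose first slot is bad contributes $O(BL)$, and all such blocks together contribute $o(N)$. Submultiplicativity now gives

$$\Lambda(\rho)\le\lambda(\gamma)\le h+\Big(pR+\eta+\frac1B\Big)(1+C_1B\eta)+o(1).$$

Let $\sigma\to0$, then $\eta\to0$, and then $B\to\infty$. We obtain $pR\ge\Lambda(\rho)-h$, which proves both lower bounds. ∎

## Appendix D: Proof of Theorem 3

The upper bounds follow from (6). For the converse, keep the conventions of Appendix C, Step 2, and suppose that $\Lambda'=\Lambda-h>0$.

**Step 1: A maximum lifetime.**

Fix $\xi\in(0,1)$. Put $B=\max\{1,3/\Lambda'\}$, choose $\eta$ with $C_1B\eta<\xi$, and set

$$T=\lceil(1+\xi)L/\Lambda'\rceil,\qquad k=\min\{T,\lfloor(1-\xi)aL/\kappa\rfloor\}.$$

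For small $\sigma$, the continuation from a good slot $s$ cannot be valid throughout $s,\dots,s+T$. Otherwise Lemma 4 would give an orbit with

$$\lambda(\gamma)\le h+\Lambda'\,\frac{1+C_1B\eta}{1+\xi}+o(1)<\Lambda,$$

contradicting the definition of $\Lambda$.

**Step 2: Late renewals are rare.**

For $0\le s<N-T$, let $E_s$ be the event that:

- $s=0$ or a delivery occurs at $s$;
- all slots through $s$ are valid, and $s$ is good;
- nothing is delivered in slots $s+1,\dots,s+T-k$.

Let $O_s$ be the event that $Z_t=0$ for $s+T-k<t\le s+T$. The event $E_s$ depends only on the noise, the scheme's randomization and the channel states through slot $s+T-k$. It is therefore independent of $O_s$.

On $E_s\cap O_s$, Step 1 shows that the first invalid slot lies in $(s,s+T]$. Moreover, $s$ is the last delivery before that slot, or $0$ if there was none. These events are thus disjoint for different $s$. If $k>0$, we conclude that

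$$\sum_s\Pr(E_s)\le e^{\kappa k}\le\sigma^{-(1-\xi)a}=o(N/L).$$

Hence $k\sum_s\mathbf 1_{E_s}=o(N)$ in probability. This is trivially true when $k=0$.

**Step 3: Counting deliveries.**

On a valid mission, the deliveries cut time into at most $M+1$ intervals. Those starting at or after $N-T$ have total length at most $T$.

Consider any other interval, starting at $s$. By Step 1, all but its last $T$ slots are bad. If its length exceeds $T-k$, then either $s$ is bad or $E_s$ occurs. Summing the lengths gives

$$N\le(M+1)(T-k)+(k+1)\,\#\{\text{bad slots}\}+k\sum_s\mathbf 1_{E_s}+T.\tag{7}$$

The last three terms are $o(N)$ in probability. Since $M\le(pR+\eta)N/L$ with probability tending to one,

$$1\le(pR+\eta)\Big(\frac{1+\xi}{\Lambda'}-\frac{(1-\xi)a}{\kappa}\Big)^+.$$

Letting $\eta\to0$ and then $\xi\to0$ gives $R\ge\Psi(\Lambda')$.

Finally, suppose $a\Lambda'>\kappa$. For small $\xi$ and $\sigma$ we have $k=T$. Then (7) reads $N\le o(N)$ whatever the value of $M$, which is impossible. ∎

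## Appendix E: Proofs for the Case Studies

### Proof of Proposition 1

Suppose $f$ is affine in $x$. For fixed inputs, the trajectories of length $n$ form a $d$-dimensional affine space. In the norm $\max_t|x_t|$, those staying in $Q$ lie in a ball of radius $\operatorname{diam}Q$. Thus $D_n(Q,\delta)\le(1+2\operatorname{diam}Q/\delta)^d$, and $h=0$.

Now let $d=1$. Suppose first that $\partial_xf(x,u)=0$ at some $(x,u)\in\Omega$ with $f(x,u)\in X$. Repeat any orbit many times, and use Assumption 1 to insert one excursion through this pair. The new orbit has exponent zero and almost the same reward. Hence $\Lambda(\rho)=0$ and both rates vanish.

Otherwise, on any interval of initial states that stays in $Q$ through slot $n$, each map $x_0\mapsto x_t$ with $t\le n$ is monotone. The variations of these maps sum to at most $(n+1)\operatorname{diam}Q$. Hence $D_n(Q,\delta)=O(n/\delta)$, and $h=0$. ∎

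### Proof of Proposition 2

Put $\omega=\sqrt{g/l}$ and $\varphi=\operatorname{artanh}(\sin\theta)$. The pole equation becomes

$$\ddot\varphi=\dot\varphi^2\tanh\varphi+\omega^2\sinh\varphi-u/l.$$

For a fixed input, its variational equation is

$$\ddot v=c_1\dot v+c_0v,\qquad c_1=2\dot\varphi\tanh\varphi,\qquad c_0=\omega^2\cosh\varphi+\dot\varphi^2\operatorname{sech}^2\varphi\ge\omega^2.\tag{8}$$

With $P=\operatorname{sech}^2\varphi$, we have $c_1=-\dot P/P$, so (8) reads $\frac{d}{dt}(P\dot v)=Pc_0v$. On a compact set of pairs obeying the limits, the coefficients are bounded and $P$ is bounded away from zero. The constants below depend only on that set.

**Step 1: Controllability.**

Suppose the linearization over an even number $m$ of slots is not controllable. Every linear functional of the final variation has the form

$$P(v\,\delta\dot\varphi-\dot v\,\delta\varphi)+(e\,\delta\dot y-\dot e\,\delta y),$$

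where $v$ solves (8) and $e$ is affine in time. The time derivative of this expression is $(e-Pv/l)\,\delta u$. Hence, for some nonzero pair $(v,e)$, the functions $Pv/l$ and $e$ have equal integrals over every slot. This forces $v\not\equiv0$.

Normalize $|(v,\dot v)|=1$ at the midpoint. The slot integrals of $Pv$ form an arithmetic progression whose two middle terms are bounded. They are therefore all $O(m)$.

On the other hand, $Y=Pv\dot v$ satisfies

$$\dot Y=P(\dot v^2+c_0v^2)\ge2\omega|Y|.$$

Reversing time if necessary, assume $Y\ge0$ at the midpoint. One slot later, $Y$ exceeds a positive constant, and afterwards it grows exponentially. Since $\frac{d}{dt}v^2=2Y/P\ge2Y$, the function $v$ keeps its sign and grows exponentially in magnitude. So do the slot integrals of $Pv$. For large $m$ this is a contradiction, which proves Assumption 2.

Assumption 1 holds because every pair in $\Omega$ lies on a loop through the rest state.

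To see that $\Omega$ is open, perturb one pair on such a loop. The flows are diffeomorphisms, so the other inputs of the loop give a nearby trajectory through the perturbed pair that begins and ends near rest. Local steering at the rest state, as in Lemma 3(a), closes it into a loop obeying the limits.

**Step 2: No stirring.**

The difference $v$ between the $\varphi$-coordinates of two trajectories with the same input satisfies an equation of the form (8), with averaged coefficients and $c_0\ge\omega^2$. Hence $|v|$ has no positive interior maximum. The mean value theorem and Grönwall's inequality on each slot give $\sup|\dot v|\le C\sup|v|$. The difference of the cart positions is affine in time.

The distance between the two trajectories is therefore at most a constant times the larger of their distances at slots $0$ and $n$. Thus $D_n(Q,\delta)$ is bounded in $n$, and $h=0$.

**Step 3: The least exponent.**

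Along any orbit, (8) is a linear system in $(v,\dot v)$ with positive off-diagonal coefficients. Its one-period matrix is therefore positive. By the Perron–Frobenius theorem, it has a solution for which $z=\dot v/v$ is positive and periodic. This solution grows at rate $\langle z\rangle$, where brackets denote the average over a period.

From (8),

$$\dot z/z=c_1+c_0/z-z.$$

Both $\dot z/z$ and $c_1=-\dot P/P$ average to zero, so $\langle z\rangle=\langle c_0/z\rangle$. Therefore

$$\langle z\rangle=\tfrac12\langle z+c_0/z\rangle\ge\langle\sqrt{c_0}\rangle\ge\omega.$$

Every orbit thus has $\lambda(\gamma)\ge\omega\Delta$, and the upright equilibrium attains equality. ∎
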